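# Restoring the Restricted Isometry Property: Optimal Channel Use Overhead for Hybrid Millimeter-Wave Sounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid millimeter wave receiver observes its channel through a few rank-one samples per channel use. Such samples cannot obey the restricted isometry property (RIP) on low-rank matrices unless they are about as numerous as the channel entries. We show that this obstruction can be removed by applying one fixed linear map *across* channel uses.

For $n\times n$ channels of fixed rank and at least $n^{0.89}$ radio frequency (RF) chains, the least number of channel uses that yields the RIP is $(1+o(1))n$, as for a fully digital receiver. With a single RF chain, $O(n^{1.59})$ uses suffice. When one array is fixed and the other grows, we determine the overhead within a factor of two. We also prove that any saving in channel uses costs a proportional noise gain, and we attain this tradeoff when the number of antennas per RF chain is bounded.

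As a by-product, applying an $n\times n$ matrix to sufficiently many vectors takes only $2n+o(1)$ bilinear multiplications per vector. The known lower bound is $2n-1$.

## I. Introduction

Millimeter wave links obtain their beamforming gain from large arrays driven by few RF chains. With $N_t$ transmit antennas, $N_r$ receive antennas and $N$ chains, reading the whole channel takes $N_tN_r/N$ channel uses. Since the channel has a small rank $L$, far fewer should suffice. The standard certificate for a reduced sounding is the RIP, which underlies the guarantees for nuclear norm minimization [2], [3] and alternating minimization [4].

Zhang, Kim, Love and Perrins [1] proposed to base open-loop hybrid sounding on this certificate. They stated that random phases give the RIP after $O(L(N_t+N_r)/N)$ uses, and they posed the problem of designing the sounding to minimize the RIP constant. The question was pursued further in [5].

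The argument of [1] treats the entries of a random rank-one matrix $X$ as independent, although $X_{11}X_{22}=X_{12}X_{21}$. The difficulty is real: a rank-one measurement responds too strongly to the matrix aligned with it. For this reason, work on rank-one sensing replaces the RIP by other conditions [6]–[8].

That obstruction concerns the samples as they arrive, whereas a baseband processor can combine samples from different channel uses. The RIP up to such row operations was considered for sparse vectors in [9]. We are not aware of a previous construction that attains it from $o(N_tN_r)$ rank-one samples.

In this paper, we study the least number $K^\star$ of open-loop channel uses that gives the RIP after linear processing.

- Our main result, Theorem 2, shows that $K^\star=(1+o(1))N_t$ even when the RF chains are polynomially fewer than the antennas.
- Theorem 1 shows that $K^\star$ has order $N_t+L(N_t+N_r)/N$ when one array is fixed and the other grows, even for $N=1$.
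- Theorem 3 gives a subquadratic overhead for equal arrays and one chain.
- Theorem 4 gives an explicit binary-phase design whose tradeoff between overhead and noise is optimal, up to a factor independent of the array sizes.

The proofs connect sounding with rectangular matrix multiplication [10]–[12]. Lotti and Romani [12] showed that applying an $n\times n$ matrix to many vectors costs $n^{1+o(1)}$ multiplications per vector. Lemma 1 improves this to $2n+o(1)$, which to our knowledge is new. Theorem 2 uses the algebra behind fast subset convolution [14].

Section II gives the model and the converse bounds. Section III treats unbalanced arrays, and Section IV proves the main RIP results. Section V analyzes the noise, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The $E_{ij}$ are the matrix units. Logarithms are natural unless indicated. The letters $C,C_0,C_1$ denote absolute constants, and $C$ may change between occurrences.

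## II. System Model

### A. Signal Model

As in [1], the $k$th channel use gives

$$y_k=W_k^H(Hf_k+n_k),\qquad k=1,\dots,K,$$

where $H\in\mathbb C^{N_r\times N_t}$, $\|f_k\|\le1$, and the $n_k\sim\mathcal{CN}(0,\sigma^2I)$ are independent. The pairs $(W_k,f_k)$ are fixed in advance. We assume $N\le N_r$ and $L\le\min(N_t,N_r)$.

The baseband multiplies the stacked samples by a fixed matrix $B$ with $KN$ columns. The resulting sensing map is

$$\mathcal T(H)=B\,(W_k^HHf_k)_{k\le K}.$$

Because $B$ absorbs changes of basis, we may take $W_k\in\mathbb C^{N_r\times N}$ to have orthonormal columns. One channel use thus supplies any $N$ samples $w^THf$ that share the same $f$.

A linear map $\mathcal T$ has the **$(L,\delta)$-RIP**, with $0<\delta<1$, if

$$\big|\|\mathcal T(H)\|^2-\|H\|_F^2\big|\le\delta\|H\|_F^2\qquad\text{whenever }\operatorname{rank}H\le L.$$

Let $K^\star$ be the least $K$ for which some sounding and some $B$ achieve this.

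The processed noise has energy $\sigma^2\|B\|_F^2$, so we define the **noise gain**

$$G=\frac{\|B\|_F^2}{N_tN_r}.$$

The scalar normalization used in [1] has $G=1$.

**Remark 1.** Every vector is a linear combination of two constant-modulus vectors [19]. Hence all our overhead bounds hold for purely constant-modulus beams and combiners after multiplication by at most four.

### B. Limits of Rank-One Sounding

**Proposition 1.** Suppose $\mathcal T$ has the $(L,\delta)$-RIP. Then

$$K\ge\max\Big\{N_t,\ \frac{L\max(N_t,N_r)}{N}\Big\},\tag{1}$$

$$KG\ge\frac{(1-\delta)^2}{1+\delta}\,\frac{N_tN_r}{N}.\tag{2}$$

If channel uses are processed separately, that is, $B=\operatorname{diag}(B_1,\dots,B_K)$, then

$$K\ge\frac{1-\delta}{1+\delta}\,\frac{N_tN_r}{N}.\tag{3}$$

*Proof.* If $K<N_t$, a rank-one matrix annihilates every $f_k$. Also, $\mathcal T$ is injective on the linear space of matrices supported on $L$ fixed rows, or on $L$ fixed columns. This proves (1).

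Put $\mathcal E=\sum_{i,j}\|\mathcal T(E_{ij})\|^2$, so that $\mathcal E\ge(1-\delta)N_tN_r$. Index the individual samples by $m$ and write $\mathcal T(H)=\sum_m b_m\,w_m^HHf_m$. Then

$$\mathcal E=\sum_m b_m^H\mathcal T(w_mf_m^H)\le\sqrt{1+\delta}\sum_m\|b_m\|\le\sqrt{(1+\delta)KN}\,\|B\|_F,$$

which gives (2).

For separate processing, the test matrices $W_kxf_k^H$ show that $\|B_k\|^2\|f_k\|^2\le1+\delta$. Thus $\mathcal E=\sum_k\|B_k\|_F^2\|f_k\|^2\le(1+\delta)KN$, proving (3). ∎

Inequality (3) is the alignment argument of [6], [7], applied to an arbitrary design. It shows that [1, Theorem 3] cannot hold as stated.

### C. General Statement of Technique

We use two facts repeatedly.

- **Block principle.** Partition $H$ into rectangular blocks, padding with zeros if necessary, and apply an $(L,\delta)$-RIP map to each. The concatenation has the same RIP, because every block has rank at most $L$ and squared norms add.
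- **Unconstrained sensing.** There is an $(L,\delta)$-RIP map $\mathbb C^{m\times n}\to\mathbb C^M$ whenever $M\ge C_0L(m+n)/\delta^2$. A Gaussian map works [3], [22, Ch. 9].

Our samples are strongly correlated by design. The matrix $B$ cancels their dominant rank-one parts, and what remains behaves like a dense measurement.

## III. Differential Subspace Sampling

### A. Amortized Matrix–Vector Products

Let $R(a,b,c)$ be the least $R$ for which there is an identity

$$YX=\sum_{k=1}^R\alpha_k(Y)\beta_k(X)Z_k,\qquad Y\in\mathbb C^{a\times b},\quad X\in\mathbb C^{b\times c},\tag{4}$$

with linear forms $\alpha_k,\beta_k$ and constant matrices $Z_k$.

**Lemma 1.** With $c_d=\binom{ab+d}{d}$, we have $R(a,b,c_d)\le a\,c_d+b\,c_{d+1}$. Consequently, for fixed $a,b$,

$$R(a,b,c)\le(a+b+o(1))\,c\qquad(c\to\infty).\tag{5}$$

*Proof.* Introduce $ab$ variables $z_{st}$. The polynomials of degree at most $d$ form a space of dimension $c_d$. Read the rows of $X$ as polynomials $P_1,\dots,P_b$ in this space, and set

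$$\lambda=\sum_{s,t}Y_{st}z_{st},\qquad Q_s=\sum_t\frac{\partial P_t}{\partial z_{st}}.$$

By the product rule, row $s$ of $YX$ is

$$\sum_tY_{st}P_t=\sum_t\frac{\partial(\lambda P_t)}{\partial z_{st}}-\lambda Q_s.$$

Each $\lambda P_t$ has degree at most $d+1$, so it is linearly determined by its values at $c_{d+1}$ suitable fixed points. Each value is a linear form in $Y$ times a linear form in $X$. Likewise, each $\lambda Q_s$ has degree at most $d$ and needs $c_d$ such products. This proves the first bound.

For (5), split the $c$ columns into batches of size $c_d$, and note that $c_{d+1}/c_d=1+ab/(d+1)\to1$ as $d\to\infty$. ∎

**Remark 2.** Landsberg and Ottaviani [13] proved $R(n,n,c)\ge(2n-1)c$. Since $R$ is subadditive in $c$, it follows that for every $n$,

$$2n-1\le\lim_{c\to\infty}\frac{R(n,n,c)}c\le2n.$$

### B. Emulating Unconstrained Sensing

Let $M^\star(m,n)$ be the least output dimension of any linear $(L,\delta)$-RIP map on $\mathbb C^{m\times n}$, with no hardware constraint. Put $\mu_m=\inf_nM^\star(m,n)/n$. For $m\ge L$, we have $L\le\mu_m\le C_0L/\delta^2$.

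**Theorem 1.** Fix $m\ge L$ and $\delta$.

(a) If $N_r=m$ and $N_t\to\infty$, then

$$\max\Big\{1,\frac{\mu_m}N\Big\}\le\frac{K^\star}{N_t}\le1+\frac{\mu_m}N+o(1).$$

(b) If $N_t=m$ and $N_r/N\to\infty$, then

$$\mu_m\le\frac{K^\star N}{N_r}\le\mu_m+1+o(1).$$

*Proof.* The lower bounds follow from (1) and $\operatorname{rank}\mathcal T\le KN$. For the upper bounds, fix $\varepsilon>0$ and choose an RIP map $\mathbb C^{m\times b_0}\to\mathbb C^a$ with $a/b_0\le\mu_m+\varepsilon$.

(a) Concatenating $N$ copies gives an RIP map $(\mathcal M_1,\dots,\mathcal M_N)$ on $m\times b$ matrices, where $b=Nb_0$ and each $\mathcal M_j$ has $a$ outputs. We apply it to each of the $c=\lceil N_t/b\rceil$ column blocks of $H$.

First let $H=y[x_1^T,\dots,x_c^T]$ have rank one, and put $X=[x_1,\dots,x_c]$. Then $\mathcal M_j(yx_i^T)=Y_j(y)x_i$, where $Y_j(y)\in\mathbb C^{a\times b}$ is linear in $y$. By (4), all outputs are fixed linear combinations of

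$$\alpha_k(Y_j(y))\,\beta_k(X)=w_{kj}^THf_k.$$

The beam $f_k$ does not depend on $j$, so each $k$ takes one channel use. By linearity, the same combinations give the desired outputs for every $H$. Hence (5) yields

$$K^\star\le R(a,b,c)\le\Big(1+\frac{a}{Nb_0}+o(1)\Big)N_t.$$

(b) Cut $H$ into blocks of $b_0$ rows, and divide these into $N$ groups of $c=\lceil N_r/(Nb_0)\rceil$ blocks. Apply the transposed RIP map to each block.

For $H=yx^T$, the outputs of group $j$ have the form $Y(x)X_j(y)$. The products $\alpha_k(Y(x))\beta_k(X_j(y))$ again share their transmit beam. Therefore

$$K^\star\le R(a,b_0,c)\le\Big(\frac a{b_0}+1+o(1)\Big)\frac{N_r}N.$$

Let $\varepsilon\to0$ in both cases. ∎

**Remark 3.** For fixed $\delta$, both cases give $K^\star\asymp N_t+L(N_t+N_r)/N$, with constants independent of $m$, $L$ and $N$. This is the scaling sought in [1], together with the unavoidable term $N_t$.

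## IV. Restricted Isometry Property

Lemma 1 needs one array to be much larger than the other. We now allow the arrays to grow together.

### A. Preliminaries

A family $A_1,\dots,A_q\in\mathbb C^{m\times n}$ has **rank at most $R$** if all its members lie in the span of $R$ rank-one matrices. It has **border rank at most $R$** if it is a limit of such families.

**Lemma 2.** Suppose a family of border rank at most $R$ satisfies

$$\sum_sA_s^HA_s=I_n,\qquad\Big\|\sum_sA_sA_s^H\Big\|\le\ell,\qquad\Big\|\sum_sy_sA_s\Big\|^2\le\vartheta\|y\|^2\ \text{ for all }y.\tag{6}$$

If the integer $J$ satisfies

$$J\ge C\delta^{-2}L\Big[N_r\vartheta+(1+\ell)\log^2\big(2JL(m+n)\big)\Big],\tag{7}$$

then $K^\star\le R\,\lceil J/N\rceil\,\lceil N_t/n\rceil$.

*Proof.* See Appendix A.

We therefore need a family with $R\approx n$ and very small $\vartheta$. Fix integers $1\le h\le w\le d$. Index input coordinates by the sets $I\subseteq\{1,\dots,d\}$ with $|I|\ge w$, and output coordinates by all subsets. For each set $S$ of size $h$, define

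$$A_Se_I=\begin{cases}\binom{|I|}{h}^{-1/2}e_{I\setminus S},&S\subseteq I,\\[2pt]0,&\text{otherwise.}\end{cases}\tag{8}$$

**Lemma 3.** The family (8) has border rank at most $2^d$ and satisfies (6) with

$$\ell=\frac{\binom{d-w+h}{h}}{\binom wh},\qquad\vartheta=\frac{\binom{d-w+h}{h}}{\binom dh}.\tag{9}$$

*Proof.* See Appendix B.

### B. RIP Proof

**Theorem 2.** Let $N_t\to\infty$ with $2\le N_r=O(N_t)$, and allow $L$ and $\delta$ to vary. Put $\tau=\log N_r/\log N_t$ and

$$N_0=\Big\lceil C_1L\delta^{-2}\,N_r^{\min\{C_1\tau,\ 0.88\}}\log^3N_t\Big\rceil.$$

Then $K^\star\le(1+o(1))N_t\lceil N_0/N\rceil$. In particular,

$$K^\star=(1+o(1))N_t\qquad\text{whenever }N\ge N_0.$$

*Proof.* The lower bound is (1). If $N_0\ge N_r$, reading the entire channel proves the upper bound.

Otherwise, we apply Lemmas 2 and 3 with $J=N_0$. In both cases below, $d\to\infty$ and $2^d=o(N_t)$. Set

$$D=\sqrt{d\log\log d},\qquad w=\lceil d/2-D\rceil.$$

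By Hoeffding's inequality, the input dimension satisfies $n\ge2^d(1-e^{-2D^2/d})=(1-o(1))2^d$. Hence

$$2^d\lceil N_t/n\rceil=(1+o(1))N_t.$$

It remains to check (7), in which the squared logarithm is $O(\log^2N_t)$.

*Case 1: $C_1\tau\le0.88$.* Taking $C_1\ge18$ ensures $\tau\le1/20$. Choose

$$d=\lfloor\log_2(N_t/\log N_t)\rfloor,\qquad h=\lceil2\log_2N_r\rceil.$$

For large $N_t$ we have $D+h\le d/5$. By (9),

$$\vartheta\le\Big(\frac{d-w+h}{d}\Big)^h\le0.7^h\le\frac1{N_r}.$$

Moreover,

$$\ell=\prod_{i=1}^h\frac{d-w+i}{w-h+i}\le\exp\frac{h(2D+h)}{0.3d}\le\exp\frac{D^2+2h^2}{0.3d}\le(\log d)^{10/3}N_r^{C\tau}.$$

Thus (7) holds when $C_1$ is large enough.

*Case 2: $C_1\tau>0.88$.* Now $N_r\to\infty$. Choose

$$d=\lfloor\log_2(N_r/\log N_r)\rfloor,\qquad h=\lfloor d/4\rfloor.$$

Let $H_2$ denote binary entropy. Stirling's formula gives

$$\frac{\log_2\vartheta}{d}\to\tfrac34H_2(\tfrac13)-H_2(\tfrac14)=-0.1225\ldots,\qquad\frac{\log_2\ell}{d}\to\tfrac34H_2(\tfrac13)-\tfrac12=0.1887\ldots$$

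Eventually $N_r\vartheta\le N_r^{0.88}$ and $\ell\le N_r^{0.19}$, so (7) holds. ∎

**Remark 4.** Fix $L$ and $\delta$.

- If $N_t$, $N_r$ and $N$ grow proportionally, as in [1, Remark 1], the optimal overhead is asymptotically one use per transmit antenna, whatever the ratio $N_r/N$.
- For $N_t=N_r=n$ and $N=\lceil n^{0.89}\rceil$, the optimum is still $(1+o(1))n$. By (3), separate processing needs order $n^{1.11}$.
- If $N_r\le\exp\sqrt{\log N_t}$, then $O(\log^3N_t)$ chains suffice for $K^\star=(1+o(1))N_t$.

### C. Asymptotic Analysis for a Single RF Chain

Let $\omega$ be the exponent of matrix multiplication, so that $R(k,k,k)=k^{\omega+o(1)}$. It is known that $\omega<2.372$ [18]. The exponent $2\omega/3$ below also appears in Strassen's bound on asymptotic tensor rank [17].

**Theorem 3.** Let $N_t=N_r=n$ and $N=1$, and fix $L$ and $\delta$. Then

$$K^\star\le n^{2\omega/3+o(1)}=O(n^{1.59}).$$

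*Proof.* Let $k=\lceil n^{2/3}\rceil$. Draw $\Xi_1,\dots,\Xi_n\in\mathbb C^{k\times k}$ with independent $\mathcal{CN}(0,k^{-2})$ entries, and put $\Xi(x)=\sum_ix_i\Xi_i$. With probability tending to one, all unit vectors $x$ satisfy

$$\|\Xi(x)\|_F\ge\frac12,\qquad\|\Xi(x)\|^2\le\frac{Cn}{k^2},\qquad\Big\|\sum_i\Xi_i^H\Xi_i\Big\|\le\frac{Cn}k.$$

The first and third are the usual singular value bounds for $k^2\times n$ and $nk\times k$ Gaussian matrices [22]. The second follows by bounding $u^H\Xi(x)v\sim\mathcal{CN}(0,k^{-2})$ on a net of $e^{C(n+k)}$ triples $(u,v,x)$.

Composing $\Xi$ with a matrix of norm at most two makes it an isometry into the Frobenius norm. This changes the last two bounds by at most a factor of four. Define $A_{st}x=k^{-1/2}E_{st}\Xi(x)$, so that

$$\sum_{s,t}Y_{st}A_{st}x=k^{-1/2}\,Y\,\Xi(x).$$

This family has rank at most $R(k,k,k)$. It satisfies $\sum A_{st}^HA_{st}=I$, and we may take $\vartheta=Cn/k^3\le C/n$. Also,

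$$\sum_{s,t}\|A_{st}^HZ\|^2=\frac1k\sum_i\|\Xi_iZ^H\|_F^2\le\frac{Cn}{k^2}\|Z\|_F^2,$$

so $\ell\le C$. Lemma 2 now applies with $J=O(\log^2n)$. ∎

## V. Estimation Error Analysis and an Explicit Design

### A. Estimation Error Bound

Suppose $\mathcal T$ has the $(2L,\delta)$-RIP, and let $\widehat H$ minimize $\|By-\mathcal T(X)\|$ over matrices of rank at most $L$. As in [1, Theorem 4], $\|\mathcal T(\widehat H-H)\|$ is at most twice the norm of the processed noise. Therefore

$$\mathbb E\|\widehat H-H\|_F^2\le\frac{4\,G\,\sigma^2N_tN_r}{1-\delta}.\tag{10}$$

By (2), the factor $G$ must grow in proportion to the saving over a full sweep. The next design shows that no greater loss is needed.

### B. Binary-Phase Sounding

**Theorem 4.** Suppose $q=N_r/N$ is an integer and $q2^q$ divides $N_t$. Put $r=\lceil2C_0L/\delta^2\rceil$. For every integer $t\ge1$, there is an $(L,\delta)$-RIP design with

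$$K=t(1+r)N_t,\qquad KG\le(1+r)\frac{N_tN_r}{N}.$$

Each RF chain serves its own subarray of $q$ antennas and uses only the phases $\pm1$.

*Proof.* All subarrays use the same beams simultaneously. By the block principle, it suffices to treat one $q\times q2^q$ block of the channel.

Choose an RIP map $\mathcal M:\mathbb C^{q\times q}\to\mathbb C^{rq}$ and write $\mathcal M(X)=\sum_iA_iX^Te_i$. Applying the RIP to the matrix units gives

$$\Sigma:=\sum_i\|A_i\|_F^2\le(1+\delta)q^2.$$

Index the $q\times q$ sub-blocks $H_\epsilon$ by $\epsilon\in\{\pm\sqrt{-1}\}^q$. For $\eta\in\{0,1\}^q$, define

$$\widetilde H_\eta=2^{-q/2}\sum_\epsilon\epsilon^\eta H_\epsilon,\qquad\epsilon^\eta=\prod_i\epsilon_i^{\eta_i},\qquad w_\eta=\big((-1)^{\eta_i}\big)_{i\le q}.$$

The transform from $\epsilon$ to $\eta$ is unitary. Write $\eta\oplus i$ for $\eta$ with bit $i$ flipped.

*Sounding.* For each $\eta$, measure

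$$u_\eta=\widetilde H_\eta^Tw_\eta\in\mathbb C^q,\qquad v_\eta=\sum_iA_i\widetilde H_{\eta\oplus i}^Tw_\eta\in\mathbb C^{rq}.$$

Every entry has the form $w_\eta^THf$. Hence this takes $(1+r)q2^q$ uses.

*Processing.* Since $w_\eta-w_{\eta\oplus i}=2(-1)^{\eta_i}e_i$, the baseband can form

$$z_\eta=\frac12\Big(v_\eta-\sum_iA_iu_{\eta\oplus i}\Big)=\sum_i(-1)^{\eta_i}A_i\widetilde H_{\eta\oplus i}^Te_i.$$

The relation $\epsilon_i^2=-1$ gives $(-1)^{\eta_i}\epsilon^{\eta\oplus i}=\epsilon_i\epsilon^\eta$. Thus

$$z_\eta=2^{-q/2}\sum_\epsilon\epsilon^\eta\,\mathcal M\big(\operatorname{diag}(\epsilon)H_\epsilon\big).$$

By unitarity, $\sum_\eta\|z_\eta\|^2=\sum_\epsilon\|\mathcal M(\operatorname{diag}(\epsilon)H_\epsilon)\|^2$. Multiplication by $\operatorname{diag}(\epsilon)$ preserves rank and norm, so the RIP follows.

*Noise.* A sample $w_\eta^THf$, taken with normalized vectors and then rescaled, has noise variance $q\|f\|^2\sigma^2$. The beams for $u_\eta$ have unit norm. The squared norms of the beams for $v_\eta$ sum to $\Sigma$.

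The noises are independent, so $z_\eta$ has noise energy $\frac14(q\Sigma+q\Sigma)\sigma^2$. Summing over $\eta$ and dividing by $\sigma^2q^22^q$ gives $G\le(1+\delta)q/2\le q$. Averaging $t$ repetitions divides $G$ by $t$. ∎

**Remark 5.** For any $N_t\ge q2^q$, zero padding removes the divisibility condition and at most doubles each of $K$ and $G$. For fixed $L$ and $\delta$, Theorem 4 and (2) then give the optimal noise gain

$$G\asymp\frac{N_tN_r}{KN}\qquad\text{for all }K\ge2(1+r)N_t.$$

A short sounding can therefore have the RIP, but it cannot also have bounded noise gain. This limits the bound (10). It does not limit estimators that dispense with the RIP.

## VI. Conclusions

The failure of the RIP for hybrid sounding can be overcome by processing channel uses jointly. One use per transmit antenna is asymptotically necessary and sufficient with polynomially fewer RF chains than antennas. For unbalanced arrays, the degrees-of-freedom scaling holds up to the necessary term $N_t$. For a bounded number of antennas per chain, the noise gain is inversely proportional to the overhead.

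Two questions remain open. For equal arrays and one RF chain, we have only placed $K^\star$ between order $n$ and $n^{2\omega/3+o(1)}$. Also, Theorems 1–3 do not control the noise gain, and we do not know whether (2) is attainable when $N_r/N$ grows polynomially.

## Appendix A: Proof of Lemma 2

By the block principle, we may assume $N_t=n$. Draw independent $g_{js}\sim\mathcal{CN}(0,I_{N_r})$ and set

$$\mathcal T(H)=J^{-1/2}\Big(\sum_sA_sH^Tg_{js}\Big)_{j\le J}.$$

We use [21, Theorem 4.1.1]. A $d_1\times d_2$ Gaussian or Rademacher matrix series $Z$ with $\|\mathbb EZZ^H\|,\|\mathbb EZ^HZ\|\le v$ satisfies

$$\Pr(\|Z\|\ge t)\le(d_1+d_2)e^{-t^2/(2v)},\qquad\mathbb E\|Z\|\le\sqrt{2v\log(d_1+d_2)}.\tag{11}$$

*Step 1: a fixed column space.* Let $U$ have $p\le2L$ orthonormal columns, and let $H=UX^T$. The variables $\gamma_{jls}=[U^Tg_{js}]_l$ are independent standard complex Gaussians. We have

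$$\mathcal T(H)=J^{-1/2}\,\Gamma\operatorname{vec}(X),$$

where block $(j,l)$ of $\Gamma$ is $\sum_s\gamma_{jls}A_s$.

By (6), the block rows $\Gamma_j$ satisfy $\mathbb E\Gamma_j^H\Gamma_j=I$ and $\|\mathbb E\Gamma_j\Gamma_j^H\|\le p\ell$. Put $v=2L(1+\ell)$ and $\lambda=\log(2JL(m+n))$. The tail bound in (11) gives $\mathbb E\max_j\|\Gamma_j\|^2\le Cv\lambda$.

Let $\Delta=\mathbb E\|\Gamma^H\Gamma-JI\|$. Following Rudelson [20], symmetrization, (11) and Cauchy–Schwarz give

$$\Delta\le C\sqrt\lambda\;\mathbb E\Big[\max_j\|\Gamma_j\|\,\|\Gamma^H\Gamma\|^{1/2}\Big]\le C\lambda\sqrt{v(J+\Delta)}.$$

By (7), this implies $\Delta\le\delta J/40$. Therefore

$$\phi=\sup_{\|x\|=1}\big|J^{-1/2}\|\Gamma x\|-1\big|$$

has mean at most $\delta/40$.

The last condition in (6) gives $\|\Gamma\|^2\le\vartheta\|\gamma\|^2$. Since $\Gamma$ is linear in $\gamma$, the function $\phi$ is $\sqrt{\vartheta/J}$-Lipschitz. Gaussian concentration now yields

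$$\Pr\big(\|\Gamma^H\Gamma/J-I\|>\delta/4\big)\le\Pr(\phi>\delta/20)\le\exp\Big(-\frac{\delta^2J}{1600\,\vartheta}\Big).\tag{12}$$

*Step 2: all column spaces.* The $N_r\times L$ matrices with orthonormal columns have a $1/4$-net in spectral norm of size at most $9^{2N_rL}$. By (7), (12) and a union bound, some realization satisfies $\|\Gamma^H\Gamma/J-I\|\le\delta/4$ on the joint column span of every pair of net elements.

For this realization, let $\delta_*$ be the supremum of

$$|\langle\mathcal T(H),\mathcal T(H')\rangle-\langle H,H'\rangle|$$

over matrices of rank at most $L$ and unit Frobenius norm. Write $H=UX^T$ and $H'=U'X'^T$, and replace $U,U'$ by their net approximations. Each error matrix has rank at most $L$ and Frobenius norm at most $1/4$. Hence $\delta_*\le\delta/4+\delta_*/2$, so $\mathcal T$ has the $(L,\delta/2)$-RIP.

*Step 3: sounding.* Keep the $g_{js}$ fixed, and replace the family by a sufficiently close one of the form $A'_s=\sum_{k\le R}\alpha_{ks}c_kf_k^T$. By continuity, the new map has the $(L,\delta)$-RIP. Moreover,

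$$\sum_sA'_sH^Tg_{js}=\sum_{k\le R}c_k\,w_{kj}^THf_k,\qquad w_{kj}=\sum_s\alpha_{ks}g_{js}.$$

For each $k$, the $J$ samples share one beam and take $\lceil J/N\rceil$ uses. ∎

## Appendix B: Proof of Lemma 3

*Border rank.* Identify the space indexed by subsets with $(\mathbb C^2)^{\otimes d}$. Let $D_i$ act on factor $i$ by $e_1\mapsto e_0$ and $e_0\mapsto\varepsilon e_1$. For $\varepsilon\ne0$, the $D_i$ are simultaneously diagonalizable. All products $\prod_{i\in S}D_i$ therefore lie in the span of $2^d$ rank-one matrices. Restricting and rescaling their columns, and letting $\varepsilon\to0$, gives (8).

*The first two conditions.* The normalization in (8) gives $\sum_SA_S^HA_S=I$. The matrix $\sum_SA_SA_S^H$ is diagonal. Its nonzero entries occur at sets of size $u-h$ with $w\le u\le d$, and equal

$$\binom{d-u+h}{h}\Big/\binom uh.$$

This is largest at $u=w$.

*The third condition.* Different input sizes $u$ have orthogonal images, so it suffices to fix $u\ge w$. Consider

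$$\Phi(x,y,z)=\sum_{(S,T,V)}y_Sz_Tx_V,$$

summed over the ordered partitions of $\{1,\dots,d\}$ into parts of sizes $h$, $u-h$ and $d-u$. Here $V$ is the complement of the input set. The quantity to bound is $\binom uh^{-1}\max|\Phi|^2$ over unit vectors.

We claim that constant vectors maximize $\Phi$. This is an inequality of Carlen–Lieb–Loss type [15], [16], and we include a proof.

It suffices to consider nonnegative vectors. Among the maximizers, choose one with the largest sum of entries. For a transposition $\pi$, replace each vector $f\in\{x,y,z\}$ by

$$\tilde f_S=\sqrt{(f_S^2+f_{\pi S}^2)/2}.$$

This preserves the three norms.

A partition with both transposed elements in one part contributes the same amount as before. Every other partition pairs with its image under $\pi$. The two have one part in common, and Cauchy–Schwarz on the other two parts shows that their total contribution does not decrease.

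The new triple is thus also a maximizer. Its sum of entries is strictly larger unless all three vectors were invariant under $\pi$. They are therefore invariant under every transposition, which proves the claim.

The number of partitions is $\binom du\binom uh=\binom d{u-h}\binom{d-u+h}h$. Evaluating at the constant vectors gives

$$\binom uh^{-1}\max|\Phi|^2=\frac{\binom du\binom uh}{\binom dh\binom d{u-h}}=\frac{\binom{d-u+h}{h}}{\binom dh}.$$

This is again largest at $u=w$. ∎

## References

[1] W. Zhang, T. Kim, D. J. Love, and E. Perrins, "Leveraging the restricted isometry property: Improved low-rank subspace decomposition for hybrid millimeter-wave systems," arXiv:1904.07506.

[2] B. Recht, M. Fazel, and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization," *SIAM Rev.*, 2010.

[3] E. J. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Trans. Inf. Theory*, 2011.

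[4] P. Jain, P. Netrapalli, and S. Sanghavi, "Low-rank matrix completion using alternating minimization," *STOC*, 2013.

[5] W. Zhang and Z. Wang, "Restricted isometry property of rank-one measurements with random unit-modulus vectors," arXiv:2403.02654.

[6] T. T. Cai and A. Zhang, "ROP: Matrix recovery via rank-one projections," *Ann. Statist.*, 2015.

[7] K. Zhong, P. Jain, and I. S. Dhillon, "Efficient matrix sensing using rank-1 Gaussian measurements," *ALT*, 2015.

[8] S. Suryanarayanan and E. Rebrova, "On trimming tensor-structured measurements and efficient low-rank tensor recovery," arXiv:2502.02843.

[9] J. Cahill, X. Chen, and R. Wang, "The gap between the null space property and the restricted isometry property," *Linear Algebra Appl.*, 2016.

[10] R. W. Brockett and D. Dobkin, "On the number of multiplications required for matrix multiplication," *SIAM J. Comput.*, 1976.

[11] D. Coppersmith, "Rapid multiplication of rectangular matrices," *SIAM J. Comput.*, 1982.

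[12] G. Lotti and F. Romani, "On the asymptotic complexity of rectangular matrix multiplication," *Theoret. Comput. Sci.*, 1983.

[13] J. M. Landsberg and G. Ottaviani, "New lower bounds for the border rank of matrix multiplication," *Theory Comput.*, 2015.

[14] A. Björklund, T. Husfeldt, P. Kaski, and M. Koivisto, "Fourier meets Möbius: Fast subset convolution," *STOC*, 2007.

[15] E. Carlen, E. H. Lieb, and M. Loss, "An inequality of Hadamard type for permanents," *Methods Appl. Anal.*, 2006.

[16] F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey, "Correlation and Brascamp–Lieb inequalities for Markov semigroups," *Int. Math. Res. Not.*, 2011.

[17] V. Strassen, "The asymptotic spectrum of tensors," *J. Reine Angew. Math.*, 1988.

[18] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, "More asymmetry yields faster matrix multiplication," *SODA*, 2025.

[19] X. Zhang, A. F. Molisch, and S.-Y. Kung, "Variable-phase-shift-based RF-baseband codesign for MIMO antenna selection," *IEEE Trans. Signal Process.*, 2005.

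[20] M. Rudelson, "Random vectors in the isotropic position," *J. Funct. Anal.*, 1999.

[21] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.

[22] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
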